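# Non-Simultaneous Charging and Discharging in Homes and Storage Networks: Necessary and Sufficient Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract—** Garifi, Baker, Christensen and Touri showed that, with positive prices and a usage penalty, no optimal solution of the linear home energy management problem charges and discharges the battery at once. We replace this sufficient condition by a necessary and sufficient one. It allows prices of either sign and any export limit, and it is checked by a scalar recursion on the data. We also prove a monotonicity principle for any number of different batteries on a radial network with convex costs. If the guarantee holds for one forecast, then it holds for every forecast with more load, less solar power, higher prices and emptier batteries. One convex program therefore decides the guarantee over a whole box of forecasts. The principle requires a non-resonance condition, which excludes finitely many charging ratings per battery. The condition cannot be dropped: with one resonant battery, deciding the guarantee over a box is coNP-hard.

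**Index Terms—** energy storage systems, home energy management systems, complementarity constraints, exact relaxation, negative prices

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p,\ q$ | Charging and discharging power, with limits $\bar P,\bar Q$ |
| $E$ | State of charge (SOC), with limits $E_{\min},E_{\max}$ |
| $\eta_c,\ \eta_d$ | Conversion factors, $0<\eta_c<1<\eta_d$ |
| $\alpha,\ \beta$ | Charging and discharging penalties |
| $C,\ D$ | Full-power SOC steps $\eta_c\bar P$ and $\eta_d\bar Q$ |
| $g,\ f$ | Injection and cost function of a device |
| $c,\ L,\ X$ | Price, load and export limit of a home |
| $w,\ \kappa$ | Spilled energy and its unit cost |
| $\theta$ | Price at which simultaneous operation breaks even |

## I. Introduction

A home energy management system (HEMS) schedules an energy storage system (ESS) together with solar generation, load and grid purchases. Under model predictive control (MPC) the schedule is recomputed for each new forecast, so a linear ESS model is attractive. That model allows simultaneous charging and discharging, which a battery cannot carry out. The designer needs to know in advance that this will not be optimal for any forecast the controller may receive.

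Garifi *et al.* [1, Prop. 1] gave such a guarantee for a home with one ESS and no export. If all prices are positive and $\alpha+\beta>0$, then every optimal solution is non-simultaneous, whatever the load and solar profiles. We determine exactly when a guarantee of this kind holds, both for their home and for networks with many ESSs. Our proofs compare the linear model with one in which stored energy can be spilled at a fixed cost.

Section II reviews earlier guarantees and lists our contributions. Section III states the model. Section IV contains the results and their proofs. Section V gives worked examples, and Section VI concludes.

## II. Existing Guarantees for the Linear ESS Model

Many guarantees are stated in terms of a solution. Those of [2]–[6] bound the locational marginal price from below, and the break-even price $\theta$ used here comes from that work [3], [4]. In [7] the condition is on the marginal value of stored energy. Liu, Li and Guo [8] give a necessary and sufficient condition for one ESS with linear costs. It asks whether some optimal relaxed trajectory runs at full power whenever cycling is profitable. Conditions of this type concern one instance and are checked after solving it.

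Other guarantees are stated in terms of the data. They assume positive prices or monotone costs [1], [9]–[11], or enough capacity to charge at full power over the whole horizon [12]. Closest to our work, Prat, Lusby and Pinson [13] study one price-taking ESS under negative prices. They derive sufficient conditions for exactness, and others for inexactness, by comparing the lengths of price runs with the duration of the ESS. Our recursion is in the same spirit, and for a price taker we do not claim its sufficiency as new. Their Theorem 1 sets aside full-power sequences that exactly fill the ESS, which anticipates our non-resonance condition. They also allow self-discharge, which we, like [1], do not.

Our contributions are as follows.

- We show that exactness is monotone in the forecast, for any number of non-resonant ESSs on a radial network with convex costs. This gives a necessary and sufficient test over a box of forecasts (Proposition 1).
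- For one non-resonant ESS with arbitrary convex costs, we characterize exactness by a scalar recursion (Proposition 2). For the home of [1] we obtain an explicit characterization that needs no non-resonance assumption (Proposition 3).
- We give a closed-form guarantee for fleets that makes no assumption on locational prices (Proposition 4).
- We show that one resonant ESS in a network destroys monotonicity and makes the problem coNP-hard (Proposition 5).

## III. Problem Formulation

There are $N$ periods of unit length. Buses are joined by lossless lines $\ell$ with finite capacities $Y_\ell$. Only capacities and power balance restrict the flows, which on a radial network is the DC power flow model.

A bus may hold several ESSs $i$. Each has its own parameters $0<\eta_c<1<\eta_d$, $\bar P,\bar Q>0$, $\alpha,\beta\ge0$ and $E_{\min}<E_{\max}$, and an initial SOC $E^0\in[E_{\min},E_{\max}]$. We omit $i$ when discussing one ESS.

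Everything else at a bus is a *device* $k$. In period $t$ it injects $g_k^t\in[\underline g_k^t,\overline g_k^t]$ at a convex cost $f_k^t:\mathbb R\to\mathbb R$. The limits may be infinite. However, at a given bus and period, one device may not be unbounded above while a different one is unbounded below. The scheduling problem $(\mathcal P)$ is

$$\min\ \sum_{t=1}^N\Big(\sum_k f_k^t(g_k^t)+\sum_i(\alpha_ip_i^t+\beta_iq_i^t)\Big)$$

subject to the device limits and, in every period,

$$E_i^{t-1}+\eta_{c,i}p_i^t-\eta_{d,i}q_i^t-E_i^t=0\quad\text{for each ESS }i,\tag{1}$$

$$\sum_{k\text{ at }b}g_k^t+\sum_{i\text{ at }b}(q_i^t-p_i^t)+\sum_{\ell\text{ into }b}y_\ell^t-\sum_{\ell\text{ out of }b}y_\ell^t=0\quad\text{for each bus }b,\tag{2}$$

$$0\le p_i^t\le\bar P_i,\quad 0\le q_i^t\le\bar Q_i,\quad E_{\min,i}\le E_i^t\le E_{\max,i},\quad |y_\ell^t|\le Y_\ell .$$

The feasible set is compact.

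The *home problem* has one bus, one ESS and three devices. The grid injects $g\in[-X,\infty)$ at cost $c_tg$. Solar power injects $g\in[0,S_t]$ at no cost. The load injects $-L_t\le0$. The cases $X=0$ and $X=\infty$ are the two problems of [1].

A *scenario* $s$ consists of the device limits, the device costs and the initial SOCs. Throughout, we consider only scenarios for which $(\mathcal P)$ is feasible. A schedule is *non-simultaneous* if $p_i^tq_i^t=0$ for all $i,t$. A scenario is *exact* if some optimum of $(\mathcal P)$ is non-simultaneous, and *strictly exact* if every optimum is. The guarantee of [1] is strict exactness.

We write $\hat s\succeq s$, and call $\hat s$ *scarcer* than $s$, if:

- every initial SOC, and every lower and upper device limit, is no larger in $\hat s$ than in $s$;
- each difference $\hat f_k^t-f_k^t$ is nondecreasing on the intersection of the two intervals of that device.

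Raising loads, marginal prices or export limits makes a scenario scarcer. So does lowering solar power or initial SOCs. A box of such data thus has a least scarce corner.

Finally, put $E_*^0=E^0$ and $E_*^t=E_{\min}$ for $t\ge1$, so that every schedule has $E^t\ge E_*^t$. With $C=\eta_c\bar P$ and $D=\eta_d\bar Q$, an ESS is *non-resonant* if

$$mC-m'D\notin\{E_{\max}-E_{\min},\ E_{\max}-E^0\}\quad\text{for all integers }m,m'\ge1\text{ with }m+m'\le N.\tag{3}$$

With the other data fixed, (3) excludes at most $N(N-1)$ values of $\bar P$. It places no restriction on prices, loads or the network. A scenario is non-resonant if all of its ESSs are.

## IV. Behavior of the ESS Model

### A. Spill Conditions

For each ESS define

$$\kappa=\frac{\alpha+\beta}{\eta_d-\eta_c},\qquad \theta=-\alpha-\eta_c\kappa=\beta-\eta_d\kappa .\tag{4}$$

If $\alpha+\beta>0$, then $\kappa>0>\theta$.

Let $(\mathcal Q)$ be obtained from $(\mathcal P)$ by subtracting a *spill* $w_i^t\ge0$ on the left of (1) and adding $\kappa_iw_i^t$ to the cost. Relaxing storage losses to an inequality is a familiar step [10]. The feasible set of $(\mathcal Q)$ is compact, and its points without spill are the feasible points of $(\mathcal P)$.

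With $m=\min\{p,q\}$, the *conversion*

$$(p,q,w)\mapsto\big(p-m,\ q-m,\ w+(\eta_d-\eta_c)m\big)\tag{5}$$

preserves the SOC, the power balance and the cost. Applied to every ESS and period, it turns an optimum of $(\mathcal Q)$ into a non-simultaneous one. We use two conditions on a scenario.

**(A)** Some optimum of $(\mathcal Q)$ is non-simultaneous and has no spill.

**(B)** No optimum of $(\mathcal Q)$ has spill.

Condition (B) is decided by one lexicographic convex program: minimize the cost, then maximize the total spill. For piecewise linear costs this is a linear program.

An ESS at full power can spill in $(\mathcal Q)$ but cannot imitate this in $(\mathcal P)$. The first lemma shows that this difference affects exactness only under resonance.

**Lemma 1.** *Condition (A) implies exactness, and (B) implies strict exactness. For a non-resonant scenario, exactness implies (A). If in addition $\alpha_i+\beta_i>0$ for all $i$, strict exactness implies (B).*

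*Proof.* The first claim holds because $(\mathcal Q)$ relaxes $(\mathcal P)$. Under (B) the two problems have the same optima. A simultaneous optimum would be converted by (5) into one with spill, so none exists.

For the converses, let $x$ be a non-simultaneous optimum of $(\mathcal P)$ and let $x'$ be any non-simultaneous optimum of $(\mathcal Q)$. Put $x_\varepsilon=(1-\varepsilon)x+\varepsilon x'$ with $\varepsilon>0$ small. We move the spill of $x_\varepsilon$ into periods where $(\mathcal P)$ can imitate it.

Fix an ESS. For $x_\varepsilon$ and $0\le t\le N$, let

$$U_t=E^0+\sum_{n\le t}(\eta_cp^n-\eta_dq^n),\qquad W_t=\sum_{n\le t}w^n .$$

Then $E_{\min}\le U_t-W_t\le E_{\max}$. Call period $t$ *slack* if $p^t<\bar P$ and $q^t<\bar Q$ in $x$. In every other period $x$ has $(p,q)=(\bar P,0)$ or $(0,\bar Q)$. Let $\sigma(t)$ be the largest $n\in\{t,\dots,N\}$ such that none of the periods $t+1,\dots,n$ is slack. We claim that, for small $\varepsilon$,

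$$E_*^t+U_n-U_t\le E_{\max}\qquad(0\le t<n\le\sigma(t)).\tag{6}$$

At $\varepsilon=0$, (6) holds because $x$ is feasible. There $U_n-U_t=mC-m'D$, where $m$ and $m'$ count the charging and discharging periods among $t+1,\dots,n$. If $m'=0$, no schedule has a larger value of $U_n-U_t$, so (6) holds for all $\varepsilon$. If $m'\ge1$, the inequality is strict at $\varepsilon=0$, trivially when $m=0$ and by (3) otherwise. It therefore persists for small $\varepsilon$.

Define a new cumulative spill by

$$\tilde W_t=\max_{0\le n\le\sigma(t)}(U_n-E_{\max})^+ .$$

By (6), $\tilde W_0=0$. The sequence is nondecreasing. It increases only in slack periods, since otherwise $\sigma(t-1)=\sigma(t)$. Clearly $U_t-\tilde W_t\le E_{\max}$.

We also have $\tilde W_t\le U_t-E_{\min}$ for $t\ge1$. Indeed, a term with $n\le t$ is at most $W_n\le W_t\le U_t-E_{\min}$, and a term with $n>t$ is at most $U_t-E_{\min}$ by (6). The first of these bounds also gives $\tilde W_N\le W_N=O(\varepsilon)$.

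Now delete the spill of $x_\varepsilon$, and add $(\tilde W_t-\tilde W_{t-1})/(\eta_d-\eta_c)$ to both $p^t$ and $q^t$. The SOC becomes $U_t-\tilde W_t$. Powers change only in slack periods and only by $O(\varepsilon)$, so their limits hold. Doing this for every ESS gives a feasible point $\tilde x$ of $(\mathcal P)$. Writing $J$ for the cost, convexity and $J(x')\le J(x)$ give

$$J(x)\le J(\tilde x)=J(x_\varepsilon)-\sum_i\kappa_i(W_{i,N}-\tilde W_{i,N})\le(1-\varepsilon)J(x)+\varepsilon J(x')\le J(x).$$

Equality holds throughout. Hence $x$ is optimal for $(\mathcal Q)$, which is (A).

Suppose that all $\kappa_i>0$ and (B) fails. By (5) we may choose $x'$ with spill. Equality then forces $\tilde W_{i,N}=W_{i,N}>0$ for some $i$, so $\tilde x$ is a simultaneous optimum of $(\mathcal P)$. ∎

The second lemma moves spill from a scarcer scenario to a less scarce one. It is an exchange argument of the kind used for network flows by Granot and Veinott [14]. We handle the losses by proportional tracing, as in [15].

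**Lemma 2.** *Let $\hat s\succeq s$. Let $x$ be an optimum of $(\mathcal Q)$ for $s$ with no spill, and let $\hat x$ be an optimum of $(\mathcal Q)$ for $\hat s$. There is a vector $z$ such that:*

1. *each coordinate of $z$ lies between $0$ and the corresponding coordinate of $\hat x-x$;*
2. *the spill coordinates of $z$ equal those of $\hat x$;*
3. *$x+z$ and $\hat x-z$ are optima of $(\mathcal Q)$ for $s$ and $\hat s$, respectively.*

*Proof.* Treat the initial SOCs as coordinates. The equations of $(\mathcal Q)$ then read $Ax=0$, with the same matrix in both scenarios. By (1) and (2), each column of $A$ has at most one positive and at most one negative entry. A device or an initial SOC has the single entry $+1$. A spill has the single entry $-1$.

Let $d=\hat x-x$. Say that coordinate $a$ *feeds* row $v$ if $A_{va}d_a>0$, and *drains* it if $A_{va}d_a<0$. Each coordinate feeds at most one row. A spill feeds none, because $x$ has no spill. Since $Ad=0$,

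$$T_v:=\sum_{a\text{ feeds }v}A_{va}d_a=\sum_{a\text{ drains }v}|A_{va}d_a| .$$

Given numbers $\phi_v\in[0,1]$, set $\rho_a=\phi_v$ if $a$ feeds $v$. Set $\rho_a=1$ if $a$ is a spill, and $\rho_a=0$ in all other cases. Define

$$\Phi_v(\phi)=\frac1{T_v}\sum_{a\text{ drains }v}|A_{va}d_a|\,\rho_a ,$$

with $\Phi_v=0$ if $T_v=0$. The map $\Phi$ sends the unit cube continuously into itself, so it has a fixed point. At that point put $z_a=\rho_ad_a$. Then $(Az)_v=T_v(\phi_v-\Phi_v(\phi))=0$, and claims 1 and 2 hold.

The coordinates of $x+z$ and $\hat x-z$ lie between those of $x$ and $\hat x$. Hence all bounds shared by the two scenarios hold. An initial SOC has $d_a\le0$, so it feeds no row and is unchanged.

A device coordinate changes only if $g<\hat g$. In that case the ordering of the limits places $[g,\hat g]$ inside both intervals of the device. For its change $z_a\in[0,\hat g-g]$, convexity of $f$ and monotonicity of $\hat f-f$ give

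$$f(g+z_a)-f(g)\le f(\hat g)-f(\hat g-z_a)\le\hat f(\hat g)-\hat f(\hat g-z_a).$$

All other costs are linear and are the same in both scenarios. So the two new points are feasible, and

$$J(x+z)+\hat J(\hat x-z)\le J(x)+\hat J(\hat x).$$

Both points must therefore be optimal. ∎

### B. Guarantees for the Convex ESS Model

Our main result follows. It assumes non-resonance only for the scenario $s$.

**Proposition 1.** *Consider any network, any number of ESSs and a scenario $s$.*

*(a) If $s$ satisfies (B), then every $\hat s\succeq s$ is strictly exact.*

*(b) If $s$ is non-resonant and $\alpha_i+\beta_i>0$ for all $i$, then*

$$s\text{ is strictly exact}\iff s\text{ satisfies (B)}\iff\text{every }\hat s\succeq s\text{ is strictly exact}.$$

*(c) If $s$ is non-resonant, then for any penalties $\alpha_i,\beta_i\ge0$,*

$$s\text{ is exact}\iff s\text{ satisfies (A)}\iff\text{every }\hat s\succeq s\text{ is exact}.$$

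*In that case, let $x$ be a non-simultaneous optimum of $(\mathcal P)$ for $s$. Every optimum of $(\mathcal P)$ for $\hat s$ that is nearest to $x$ in the $\ell_1$ norm is non-simultaneous.*

*Proof.* (a) Let $x$ and $\hat x$ be optima of $(\mathcal Q)$ for $s$ and $\hat s$. By (B), $x$ has no spill. Lemma 2 gives an optimum for $s$ with the same spill as $\hat x$. By (B) again, this spill is zero. So $\hat s$ satisfies (B), and Lemma 1 applies.

(b) Combine (a) with Lemma 1.

(c) By Lemma 1 it suffices to prove the last statement under (A). In that case $x$ is optimal for $(\mathcal Q)$. Measure $\ell_1$ distance over all coordinates except the spills. Let $\hat x$ be any optimum of $(\mathcal Q)$ for $\hat s$ that is nearest to $x$.

Conversion (5) does not increase this distance. Indeed, one of $p_i^t,q_i^t$ is zero in $x$. That coordinate moves closer by $m$, while the other moves away by at most $m$. So the converted point is also a nearest optimum.

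Suppose the converted point has spill, and apply Lemma 2 to it. The vector $z$ has a positive spill coordinate and satisfies $Az=0$. Hence it also has a nonzero coordinate that is not a spill. Subtracting $z$ gives a strictly nearer optimum, which is a contradiction.

The converted point thus has no spill, so $\hat x$ itself is non-simultaneous and has no spill. In particular, $(\mathcal P)$ and $(\mathcal Q)$ have the same value and the same nearest optima for $\hat s$. ∎

**Remark 1.** Proposition 1 also holds when $(\mathcal P)$ is tightened by $p/\bar P+q/\bar Q\le1$, as in [8]. Non-simultaneous points satisfy this constraint, and so does $x_\varepsilon$ in Lemma 1, with a margin in slack periods that does not vanish as $\varepsilon\to0$. Thus this tightening never makes an inexact non-resonant scenario exact.

For one ESS, conditions (A) and (B) can be read from the data one period at a time. Let $F_t(u)$ be the least device cost of delivering net power $u\in[-\bar Q,\bar P]$ to the ESS in period $t$, or $+\infty$ if this is impossible. The function $G_t(u)=F_t(u)-\theta u$ is convex. Let $u_t^-$ and $u_t^+$ be its smallest and largest minimizers. Put $h(u)=\eta_cu$ for $u\ge0$ and $h(u)=\eta_du$ for $u\le0$.

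We say that a sequence $\delta_1,\dots,\delta_N$ *fits* if the recursion

$$R_0=E^0,\qquad R_t=\max\{E_{\min},\,R_{t-1}+\delta_t\}\tag{7}$$

never exceeds $E_{\max}$. Unrolling (7) shows that the sequence fails to fit exactly when

$$E_*^r+\sum_{t=r+1}^n\delta_t>E_{\max}\quad\text{for some }0\le r<n\le N.\tag{8}$$

**Proposition 2.** *Suppose there is one ESS. Then (A) holds if and only if $(h(u_t^-))_t$ fits. If $\alpha+\beta>0$, then (B) holds if and only if $(h(u_t^+))_t$ fits. These tests are therefore sufficient for exactness and strict exactness, respectively, and they are necessary if the ESS is non-resonant.*

*Proof.* Describe a non-simultaneous point of $(\mathcal Q)$ by $u_t=p^t-q^t$ and $w^t$, with the devices dispatched at least cost. By (4), $\alpha p^t+\beta q^t=-\theta u_t-\kappa h(u_t)$. Hence

$$J=\sum_tG_t(u_t)-\kappa(E^N-E^0).\tag{9}$$

We prove both statements together. The sign $-$ refers to (A) and the sign $+$ to (B).

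*Suppose (8) holds with $\delta_t=h(u_t^\pm)$.* If the condition held, there would be a non-simultaneous optimum without spill. By (8), it would have $u_t<u_t^\pm$ for some $t$. Raise $u_t$ to $u_t^\pm$ and spill the extra energy in the same period. The SOC is unchanged. For the sign $-$, the cost (9) strictly falls, which contradicts optimality. For the sign $+$, we obtain an optimum with spill, which contradicts (B).

*Suppose the condition fails.* For the sign $-$, choose a non-simultaneous optimum with least total spill. For the sign $+$, choose any non-simultaneous optimum with spill. In both cases $w^\tau>0$ for some $\tau$. Each of the two changes below reduces the spill without raising the cost, and for the sign $+$ it strictly lowers the cost. So neither change can be feasible.

The first change lowers $w^\tau$ slightly. It is feasible unless $E^n=E_{\max}$ for some $n\ge\tau$. Let $n$ be the first such index. Let $r$ be the last index in $\{1,\dots,\tau-1\}$ with $E^r=E_{\min}$, or $r=0$ if there is none. Then $E^r=E_*^r$.

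The second change applies if $u_t>u_t^\pm$ for some $t$ with $r<t\le n$. Lower $u_t$ slightly, and lower $w^\tau$ by the resulting decrease of $h(u_t)$. If $t<\tau$, this lowers $E^t,\dots,E^{\tau-1}$, which all exceed $E_{\min}$. If $t>\tau$, it raises $E^\tau,\dots,E^{t-1}$, which are all below $E_{\max}$. No other SOC changes, so this change would be feasible.

Hence $u_t\le u_t^\pm$ for $r<t\le n$, and

$$E_{\max}=E^n\le E_*^r+\sum_{t=r+1}^nh(u_t^\pm)-w^\tau .$$

This gives (8). ∎

We now return to the problem of [1].

**Proposition 3.** *Consider the home problem with $\alpha+\beta>0$ and $0\le X\le\infty$. Given prices $c_t\in\mathbb R$, loads $L_t\ge0$ and an initial SOC $E^0$, put*

$$\delta_t=\begin{cases}\eta_c\bar P,&c_t\le\theta,\\ -\eta_d\min\{\bar Q,\,L_t+X\},&c_t>\theta.\end{cases}\tag{10}$$

*The following are equivalent.*

*(i) The sequence $\delta$ fits.*

*(ii) Every optimum is non-simultaneous for all prices $\hat c\ge c$, all loads $\hat L\ge L$, all initial SOCs $\hat E^0\le E^0$ and all solar profiles.*

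*If the ESS is non-resonant, they are also equivalent to strict exactness of the single scenario $(c,L,E^0)$ with any one solar profile.*

*Proof.* The function $F_t$ is finite on $[-\min\{\bar Q,L_t+X\},\bar P]$. If $c_t>\theta$, both grid and solar power cost more than $\theta$ per unit, so $G_t$ is strictly increasing. If $c_t\le\theta<0$, solar power is fully curtailed, so $F_t(u)=c_t(u+L_t)$ and $G_t$ is nonincreasing. Thus $h(u_t^+)=\delta_t$ for every solar profile.

Raising prices or loads, or lowering $E^0$, cannot increase any $R_t$. Proposition 2 now gives (i)⇒(ii) and the last statement.

For (ii)⇒(i), suppose (8) holds. Take $\hat c_t=\max\{c_t,\theta\}$, no solar power, and the given $L$ and $E^0$. By (ii) there is a non-simultaneous optimum. In each period with $c_t>\theta$, its SOC changes by at least $\delta_t$. By (8), some period $t$ with $\hat c_t=\theta$ therefore has $p^t<\bar P$.

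Raise $p^t$ and the import by a small $\varepsilon>0$. The cost changes by $(\theta+\alpha)\varepsilon=-\eta_c\kappa\varepsilon$. We restore feasibility in one of two ways.

*Case 1: $q^t<\bar Q$.* Raise $q^t$ and lower the import by $\varepsilon\eta_c/\eta_d<\varepsilon$. This restores the SOC and costs $(\beta-\theta)\varepsilon\eta_c/\eta_d=\eta_c\kappa\varepsilon$.

*Case 2: $q^t=\bar Q$.* Let $t'$ be the first later period with $p^{t'}>0$. Lower $p^{t'}$ and the import in that period by $\varepsilon$. This costs $-(\hat c_{t'}+\alpha)\varepsilon\le\eta_c\kappa\varepsilon$. The SOC rises only at times $t,\dots,t'-1$, where it was at most $E^t<E_{\max}$. If there is no such $t'$, the same bound holds up to time $N$ and no correction is needed.

In both cases the new schedule is feasible, costs no more, and is simultaneous in period $t$. This contradicts (ii). ∎

**Remark 2.** Take $X=0$ and $L=0$. Then the guarantee holds for all load and solar profiles and all prices $\hat c\ge c$ if and only if

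$$\eta_c\bar P\cdot\#\{t:c_t\le\theta\}\le E_{\max}-E^0 .\tag{11}$$

Since $\theta<0$, the left side vanishes for nonnegative prices. This recovers [1, Prop. 1].

Condition (11) remains sufficient for fleets, regardless of congestion or of one ESS charging another.

**Proposition 4.** *Let $\alpha_i+\beta_i>0$ for all $i$, and put $\bar\theta=\max_i\theta_i$. Suppose no device is forced to inject, that is, $\underline g_k^t\le0$ for all $k,t$. Let $\mathcal T$ be the set of periods in which some device with $\overline g_k^t>0$ has a cost whose right derivative at $0$ is at most $\bar\theta$. If*

$$|\mathcal T|\,C_i\le E_{\max,i}-E_i^0\quad\text{for all }i,$$

*then the scenario is strictly exact.*

*Proof.* Add a device fixed at zero to every bus. Choose $\gamma\in(\bar\theta,0)$ below all the right derivatives in question for periods outside $\mathcal T$. Choose $\gamma'$ below all those for periods in $\mathcal T$ and below every $\theta_i$. Put $c_t=\gamma'$ on $\mathcal T$ and $c_t=\gamma$ elsewhere.

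Let $s_0$ have the given initial SOCs, and give each device the interval $[0,\infty)$ and the cost $c_tg$. The given scenario is scarcer than $s_0$. By Proposition 1(a), it suffices to prove (B) for $s_0$.

Summing (2) over the buses shows that the cost of $(\mathcal Q)$ for $s_0$ is $\sum_iJ_i$, where

$$J_i=\sum_t\big[(c_t+\alpha)p^t+(\beta-c_t)q^t+\kappa w^t\big].$$

Fix $i$ and let $\lambda=\min\{0,(\gamma+\alpha)/\eta_c\}$. By (4), $\lambda>-\kappa$. The SOC equation gives

$$J_i=\lambda(E^N-E^0)+\sum_t\big[(c_t+\alpha-\eta_c\lambda)p^t+(\beta-c_t+\eta_d\lambda)q^t+(\kappa+\lambda)w^t\big].$$

The coefficient of $q^t$ is at least $\beta-\gamma+\eta_d\lambda$. This equals $\beta-\gamma>0$ if $\lambda=0$, and $(\eta_d-\eta_c)(\kappa+\lambda)>0$ otherwise. The coefficient of $p^t$ is negative on $\mathcal T$. Outside $\mathcal T$ it is nonnegative, and it is zero if $\lambda<0$.

Consider a schedule that never discharges or spills and charges at full power on $\mathcal T$. The hypothesis leaves room for this. If $\lambda=0$, let it idle in the other periods. If $\lambda<0$, let it charge in those periods so that $E^N-E^0=\min\{E_{\max}-E^0,NC\}$. This schedule minimizes every term of $J_i$ at once.

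These schedules are jointly feasible in $s_0$, since each bus has an unlimited supply. So every optimum minimizes every term. As $\kappa+\lambda>0$, no optimum has spill. ∎

Finally, we show that Proposition 1 needs non-resonance. Without it, no other polynomial-time test can take its place unless P = NP.

**Proposition 5.** *It is coNP-hard to decide whether all scenarios in a given box of loads are exact, and also to decide whether all are strictly exact. This holds even for $N=3$, a star network, piecewise linear costs, $\alpha_i+\beta_i>0$, a single resonant ESS, and a box whose least scarce corner is strictly exact.*

*Proof.* Subset Sum asks whether some subset of the positive integers $a_1,\dots,a_n$ sums to a positive integer $B$. It is NP-complete [16]. By scaling, assume all these numbers are multiples of 10.

Every ESS has $\eta_c=1/2$, $\eta_d=2$ and $E_{\min}=E^0=0$. The hub holds an ESS with $\bar P=2$, $\bar Q=1/2$, $E_{\max}=1$, $\alpha=0$ and $\beta=1$. It is resonant, since $C=D=1$. The hub also holds one unbounded device, whose cost has the following slopes:

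- in period 1, $-14$ below $B-5$ and $-10$ above;
- in period 2, $-3$ below $B+5$ and $-2$ above;
- in period 3, $-14$ everywhere.

Leaf $j$ has line capacity $a_j$ and a load $L_j\in[0,5a_j/4]$ in period 2 only. It holds a non-resonant ESS with $\bar P=\bar Q=E_{\max}=a_j$ and $\alpha=\beta=15$.

*The leaves.* Put $e_j=(L_j-a_j)^+$. The line limit gives $q_j^2-p_j^2\ge L_j-a_j$. The bound $E_j^2\ge0$ gives $p_j^1\ge4q_j^2-p_j^2$. Hence $q_j^2\ge e_j$ and $p_j^1\ge4e_j$. The leaf schedule with these two values and all other powers zero is feasible. Each further unit of power costs 15 and saves at most 14 at the hub. So every optimum uses this leaf schedule, and the leaves draw

$$H_1=4\sum_je_j,\qquad H_2=\sum_j\min\{L_j,a_j\},\qquad H_3=0 .$$

*The hub.* Put $\xi_t=p^t/2$ and $\zeta_t=2q^t$. Both lie in $[0,1]$, and the SOC changes by $\xi_t-\zeta_t$. Let $x^\circ$ be the schedule $\xi=(1,0,1)$, $\zeta=(0,1,0)$. Let $-\pi_t$ be a subgradient of the device cost at $x^\circ$. Then $\pi_1\in[10,14]$, $\pi_2\in[2,3]$ and $\pi_3=14$.

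If $\pi_1=14$ or $\pi_2=2$, there is a $\nu$ with $2\pi_2<\nu<(\pi_1+1)/2$. By convexity and $E^3\le1$, every feasible hub schedule $x$ satisfies $J(x)-J(x^\circ)\ge\Lambda(x)-\Lambda(x^\circ)$, where

$$\Lambda=\sum_{t=1}^3\Big[(\nu-2\pi_t)\xi_t+\Big(\frac{\pi_t+1}2-\nu\Big)\zeta_t\Big].$$

The coefficients of $\xi_1,\zeta_2,\xi_3$ are negative and the other three are positive. So $x^\circ$ is the unique optimum, and the scenario is strictly exact. This covers the corner $L=0$, where $\pi_1=14$.

A scenario that is not strictly exact must therefore have $H_1+2\ge B-5$ and $H_2-\tfrac12\le B+5$. For $\mathcal S=\{j:L_j>a_j\}$ this gives

$$B-7\le H_1\le\sum_{j\in\mathcal S}a_j\le H_2\le B+\tfrac{11}2 .$$

The sum is a multiple of 10, so it equals $B$.

Conversely, suppose $\sum_{j\in\mathcal S}a_j=B$. Take $L_j=5a_j/4$ on $\mathcal S$ and $L_j=0$ elsewhere. Then $H_1=H_2=B$, and $\pi=(10,3,14)$ over the whole operating range of the hub ESS. Raising $\xi_t$ and $\zeta_t$ together changes the cost at the rate $(1-3\pi_t)/2<0$. A non-simultaneous optimum must thus run at full power in every period, and the only such feasible schedule is $x^\circ$.

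However, setting $\zeta_1=\xi_2=\varepsilon$ in $x^\circ$ is feasible and changes the cost by $(\tfrac{11}2-6)\varepsilon<0$. So this scenario is not exact.

Each of the two properties therefore holds on the whole box if and only if the Subset Sum instance has no solution. ∎

Table I collects the results.

**Table I. Strict exactness when $\alpha+\beta>0$ for every ESS**

| Setting | Condition | Status |
|---|---|---|
| Home, all scarcer forecasts | (10) fits | Necessary and sufficient |
| One non-resonant ESS, convex costs | $h(u^+)$ fits | Necessary and sufficient |
| Non-resonant fleet, box of forecasts | (B) at one corner | Necessary and sufficient |
| Arbitrary fleet, box of forecasts | (B) at one corner | Sufficient; deciding the guarantee is coNP-hard |

## V. Examples: ESS Operation

### A. A Residential Battery

We use the battery of [1], with $E_{\min}=0.75$ kWh, $E_{\max}=4.25$ kWh, $\bar P=\bar Q=3$ kW and $\eta_c=1/\eta_d=0.95$. We take $\alpha=0.001$, $\beta=0$ and $N=24$. Then $\theta\approx-0.0103$ dollars per kWh, $C=57/20$ and $D=60/19$.

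Let $E^0=E_{\max}$, so that the guarantee covers every initial SOC. This battery is non-resonant. Equality in (3) would require $19\mid m'$, and then $m\le5$ makes $mC-m'D$ negative.

Suppose export is forbidden and the load is at least $L$ in every hour. Table II, computed directly from (7) and (10), gives the least $L$ for which the guarantee holds. The answer does not depend on the solar profile, or on how far below $\theta$ the listed prices fall.

**Table II. Load required for the guarantee**

| Hours with price at most $\theta$ | Least load $L$ (kW) |
|---|---|
| None | $0$ |
| 13 | $0.95\cdot2.85/12\approx0.226$ |
| 11 and 15 | $0.95\cdot2.2/3\approx0.697$ |
| 12 and 13 | No load suffices |

Only the first row, restricted to nonnegative prices, is covered by [1].

### B. A Meshed Network

Proposition 1 fails if loop flow equations are added. Take $N=1$, so that (3) is vacuous, and a triangle with equal reactances. Line 1–2 has capacity 1, and the other capacities are large. Bus 1 holds a full ESS with $\bar P=\bar Q=1$ and $\alpha+\beta>0$. Generators with $g\ge0$ have price 1 at bus 3 and price $M>2-\theta$ at bus 2.

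With no load, idling costs nothing and simultaneous operation has positive cost. This scenario is strictly exact.

Now place a load of 4 at bus 2. If buses 1 and 2 withdraw net powers $u$ and $v$, the flow from 1 to 2 is $(v-u)/3$. The cheapest dispatch has $v=3+u$ and costs $3+M+(2-M)u$. A full ESS operating non-simultaneously has $u\le0$, so its best choice is to idle. Since $2-M<\theta$, taking $p=\varepsilon$ and $q=\varepsilon\eta_c/\eta_d$ is strictly cheaper. The scarcer scenario is therefore not exact.

## VI. Conclusion

For the home problem of [1] with a usage penalty, a scalar recursion decides exactly when simultaneous charging and discharging is suboptimal for all forecasts above given price and load floors. For non-resonant fleets on radial networks, the guarantee passes from any scenario to all scarcer ones. An MPC designer can therefore certify a box of forecasts by testing one corner. The principle can fail under resonance and under loop flows.

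Self-discharge, demand charges and scenario-tree models are not covered. Necessary and sufficient guarantees in those settings remain open.
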